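\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Proj}{\operatorname{Proj}}

\title{Worst-Horizon Policy Search:\\ The Truncated-Horizon Guarantee at Every Critical Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Bagnell and Boots (2018) considered a cost-to-go oracle with error $\epsilon$. They showed that a stationary policy that minimizes the $k$-step shaped cost from all states at once loses at most $2\gamma^k\epsilon/(1-\gamma^k)$. Such a policy need not exist, and the theorem does not cover THOR, the policy gradient method that it motivates. We remove the assumption. We first find the exact worst-case loss at the critical points of THOR's gradient: for $k\ge2$ it is $1/(1-\gamma)$ times the bound above. We then change the gradient so that each state uses whichever of the horizons $1,\dots,k$ makes the current policy look worst. Critical points of this gradient always exist, and every one of them satisfies the bound with the same, optimal, constant. The guarantee extends to sub-optimal experts. For an optimistic oracle it charges only the errors at a best-chosen subsequence of the states that the learner visits. Finally, we give a model-free projected gradient method that finds one stationary policy with these guarantees, up to any additive tolerance, from polynomially many $k$-step rollouts in a finite MDP. It does no planning and learns no critic.
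\end{abstract}

\section{Introduction}
\label{sec:intro}

An estimate of an expert's cost-to-go lets a learner judge an action without waiting for its long-term consequences. Imitation Learning (IL) methods such as \textsc{AggreVaTe} and \textsc{AggreVaTeD} \citep{ross2014,sun2017} consult this oracle after one step. Reinforcement Learning (RL) from Monte Carlo returns never consults it. \citet{sun2018} proposed to consult it after $k$ steps, and called the resulting gradient method Truncated Horizon Policy Search (THOR).

Their main result, Theorem~3.2 of that paper, concerns an oracle within $\epsilon$ of the optimal cost-to-go. It says that if one stationary policy minimizes the $k$-step shaped cost from every state simultaneously, then its cost exceeds the optimum by $O(L_k)$, where
\begin{equation}
\label{eq:Lk}
L_k=\frac{2\gamma^k}{1-\gamma^k}\,\epsilon .
\end{equation}
Their proof gives $L_k$ itself. Even for small $k$, this is about $k$ times better than the one-step bound $L_1$.

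The hypothesis is the difficulty. The best action in a $k$-step problem depends on the number of steps left, so a simultaneous minimizer can fail to exist even among all tabular policies. Moreover, a gradient method offers at best a first-order condition, not global minimality. This leaves a basic question: can policy search on $k$-step rollouts actually achieve $L_k$?

We show that THOR's gradient cannot, and that a modified gradient can. A $k$-step rollout contains $k$ estimates of the cost-to-go, one for each prefix. If the oracle is optimistic and the policy is optimal, none of them exceeds the optimal cost in expectation. We therefore let each state reduce the \emph{largest} of the $k$ expected estimates. We call this \emph{worst-horizon policy search}.

\subsection{Related Work and Our Contribution}

The unconditional bounds of this kind that we know are for planning. Receding-horizon lookahead gives a stationary policy with loss at most $2\gamma^k\epsilon/(1-\gamma)$, by the greedy bound of \citet{singh1994} applied after $k-1$ Bellman backups. Executing whole $k$-step plans achieves $L_k$, but the policy is non-stationary \citep{scherrer2012}. Anchored value iteration \citep{lee2023,lee2025} reduces the Bellman residual at rate $1/k$. It therefore yields a stationary policy with loss $O(\epsilon/(k(1-\gamma)))$. All of these use optimal Bellman backups. Another approach is to solve the shaped MDP with a smaller discount factor \citep{ng2003,efroni2018,cheng2021}, which shortens the horizon without truncating it. For THOR itself, \citet{cheng2018} noted that the theory was unclear. \citet{deweese2026} bound the loss at critical points of a different $k$-step gradient by $8\gamma^k/(1-\gamma)$ times the largest absolute cost. They treat restricted policy classes, optimize over distributions on deterministic policies, and use true infinite-horizon values in place of an oracle.

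We make three contributions.
\begin{enumerate}
\item Theorem~\ref{thm:window} gives the exact worst-case loss at the critical points of a family of truncated gradients. The family includes THOR and truncated Generalized Advantage Estimation (GAE) \citep{schulman2016}.
\item Theorem~\ref{thm:main}, our main result, obtains $L_k$ from a first-order condition that can always be met. It also sharpens $L_k$ to an instance-dependent bound against any expert.
\item Theorem~\ref{thm:alg} attains these bounds, up to a chosen tolerance, with polynomially many rollouts.
\end{enumerate}
To our knowledge, no critic-free gradient method on $k$-step rollouts was known to reach even $O(L_k)$ with a stationary policy.

Several ingredients are borrowed. Optimistic oracles are the admissible heuristics of \citet{hart1968}, and keeping the largest estimate along a path is the pathmax rule of \citet{mero1984}. \citet{he2017} use extrema over multi-step returns to constrain Q-learning. Critical points of truncated gradients are equilibria of a time-inconsistent problem \citep{strotz1955,lattimore2011}, and proving their existence by a fixed-point theorem is standard \citep{bayraktar2023}. Our lower-bound MDP resembles the procrastination graphs of \citet{kleinberg2014}. Our algorithm combines online gradient descent \citep{zinkevich2003} with a step rule in the style of \citet{garg2007}.

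\section{Preliminaries}
\label{sec:pre}

We work in a finite MDP $(\cS,\cA,P,C,\gamma)$ with $S$ states, $A$ actions, mean costs $c(s,a)$ and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. All policies are stationary: $\pi(s)$ lies in the probability simplex $\Sigma$ over $\cA$. Write $c^\pi$ and $P^\pi$ for the cost vector and transition matrix of $\pi$, and $P_{sa}V=\E_{s'\sim P(\cdot|s,a)}V(s')$. The Bellman operators are
\[
T^\pi V=c^\pi+\gamma P^\pi V,\qquad (TV)(s)=\min_a\,[c(s,a)+\gamma P_{sa}V].
\]
Both are monotone $\gamma$-contractions in the sup norm, with fixed points $V^\pi$ and $V^*$. Let $\pi^*$ be an optimal policy. The \emph{loss} of $\pi$ is $\max_s[V^\pi(s)-V^*(s)]$. It bounds the gap in expected cost under every initial distribution. Inequalities between functions, the maximum $V\vee V'$ and the positive part $V_+$ are pointwise.

The learner has an oracle $\hat V^e:\cS\to\mathbb R$. It approximates the cost-to-go $V^e=V^{\pi^e}$ of an expert $\pi^e$, possibly $\pi^*$.

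\subsection{Cost Shaping}

A potential $\Phi:\cS\to\mathbb R$ defines shaped costs $c'_t=c_t+\gamma\Phi(s_{t+1})-\Phi(s_t)$ \citep{ng1999}. Our potential will be the oracle, possibly lowered by a constant. The $j$-step returns of $\pi$ are
\[
V^\pi_j=(T^\pi)^j\Phi\quad(j\ge0),\qquad
Q^\pi_j(s,a)=c(s,a)+\gamma P_{sa}V^\pi_{j-1}\quad(j\ge1).
\]
Thus $V_j^\pi(s)=\ip{\pi(s)}{Q^\pi_j(s,\cdot)}$. By telescoping, the $j$-step disadvantage is
\begin{equation}
\label{eq:D}
D_j^\pi(s,a):=Q^\pi_j(s,a)-\Phi(s)=\E^\pi\Big[\sum_{t=0}^{j-1}\gamma^tc'_t\;\Big|\;s_0=s,\ a_0=a\Big].
\end{equation}
One $k$-step rollout gives unbiased estimates of $D_1^\pi,\dots,D_k^\pi$. Since $V^\pi=(T^\pi)^jV^\pi$, we also have
\begin{equation}
\label{eq:unroll}
V^\pi=V_j^\pi+(\gamma P^\pi)^j(V^\pi-\Phi).
\end{equation}

\subsection{Truncated Policy Gradients}

A \emph{window} of length $k$ is a probability vector $p=(p_1,\dots,p_k)$ with $p_k>0$. Set $p_j=0$ for all other $j$, including $j=0$, and define
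\[
w_t=\sum_{j>t}p_j,\qquad \lambda=w_1,\qquad \bar\gamma=\sum_jp_j\gamma^j,\qquad Q_p^\pi=\sum_jp_jQ_j^\pi .
\]
Then $w_0=1$ and $1-\bar\gamma=(1-\gamma)\sum_tw_t\gamma^t$. The disadvantage $Q_p^\pi-\Phi$ weights $c'_t$ by $w_t\gamma^t$. THOR, with exact $k$-step disadvantages, is the case $p_k=1$. Truncated GAE is the case $w_t=\lambda^t$ for $t<k$. We call a window \emph{regular} if $w_{t+1}\le\lambda w_t$ for all $t\ge0$. Both examples are regular.

For tabular policies, a projected gradient step replaces $\pi(s)$ by
$\Proj_\Sigma\big(\pi(s)-\sigma_sQ^\pi_p(s,\cdot)\big)$.
Here $\Proj_\Sigma$ is Euclidean projection, and $\sigma_s$ is the step size times the weight of state $s$. A baseline such as $\Phi(s)$ does not affect the projection. We assume $\sigma_s>0$ for all $s$, which holds when the initial distribution has full support. The fixed points of the step are then the policies with
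\begin{equation}
\label{eq:pcrit}
\pi(s)\in\arg\min_{x\in\Sigma}\ip{x}{Q_p^\pi(s,\cdot)}\qquad\text{for all }s .
\end{equation}
We call them \emph{$p$-critical}.

\section{Effect of the Horizon on Critical Policies}
\label{sec:theory}

The hypothesis of \citet{sun2018} is that one policy minimizes $V_k^\pi(s)$ for all $s$. It can fail for every $k\ge2$. Let all costs be zero, let $s_0$ lead to $s_1$, and let the two actions at $s_1$ enter disjoint chains $y_1,\dots,y_k$ and $z_1,\dots,z_k$ whose last states are absorbing. Let the oracle be $\epsilon$ at $y_{k-1}$ and $z_k$, and $-\epsilon$ elsewhere. A minimizer from $s_0$ must enter the second chain, while a minimizer from $s_1$ must enter the first.

We therefore study critical policies. For a fixed window their worst-case loss can be computed exactly.

\begin{theorem}
\label{thm:window}
Let $p$ be a regular window of length $k$, let $\epsilon>0$, and let $\Phi=\hat V^e$. Over all finite MDPs and all oracles with $\|\hat V^e-V^*\|_\infty\le\epsilon$, the supremum of the loss of a $p$-critical policy is
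\begin{equation}
\label{eq:Lp}
L(p)=\frac{2\epsilon}{(1-\gamma\lambda)(1-\bar\gamma)}\sum_{j=1}^k\gamma^j\,(p_j-\lambda p_{j-1})_+ .
\end{equation}
The supremum is approached by deterministic two-action MDPs in which the $p$-critical policy is unique, up to choices between identical actions.
\end{theorem}

The proof is in Appendix~\ref{app:window}. In the hard instances, the learner rejects a free optimal action because the rollout charges that action for a mistake that the learner will make next. Each mistake justifies a slightly larger one at the preceding state. Since the critical policy is unique, a better initialization does not help.

\begin{corollary}
\label{cor:window}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] For THOR, $L(p)=L_k/(1-\gamma)$.
\item[(b)] For truncated GAE with $\lambda\in(0,1]$,
\[
L(p)=2\epsilon\,\frac{\gamma(1-\lambda)+(\gamma\lambda)^k}{(1-\gamma)(1-(\gamma\lambda)^k)} .
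\]
If $k\le H$, this is at least $L_k\ln(k)/(4\ee)$ for every $\lambda$.
\item[(c)] Let the \emph{tapered window} be uniform on $\{k-r+1,\dots,k\}$, where $r=\min\{k,\lfloor H\rfloor\}$. It satisfies $L(p)\le2\ee\,L_k$.
\item[(d)] Every window of length at most $k$, regular or not, has worst-case loss strictly larger than $L_k$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. By (a), THOR has a worse worst case than one-step IL whenever $\gamma^{k-1}+\gamma^k>1$. Part (c) already gives $O(L_k)$ at every critical policy, without knowledge of $\epsilon$. By (d), no fixed window gives $L_k$ itself.

\subsection{Using the Worst Horizon}

At state $s$, we score an action distribution $x\in\Sigma$ by its worst return:
\[
\ell_s^\pi(x)=\max_{1\le j\le k}\ip{x}{Q_j^\pi(s,\cdot)} .
\]
We call $\pi$ \emph{worst-horizon critical} if
\begin{equation}
\label{eq:crit}
\pi(s)\in\arg\min_{x\in\Sigma}\ell_s^\pi(x)\qquad\text{for all }s .
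\end{equation}
Like \eqref{eq:pcrit}, this is a first-order condition on the first action, with the rest of the rollout following $\pi$. The function $\ell_s^\pi$ is convex. Its subgradients at $\pi(s)$ are the mixtures of $Q_j^\pi(s,\cdot)$ over the horizons $j$ that maximize $V_j^\pi(s)$. So \eqref{eq:crit} says that a projected step along one such mixture leaves $\pi(s)$ unchanged.

For the analysis only, we use \emph{schedules} $h:\cS\to\{1,\dots,k\}$. A schedule marks the times $t_0=0$ and $t_{i+1}=t_i+h(s_{t_i})$ along a trajectory.

\begin{theorem}
\label{thm:main}
For every finite MDP, every potential $\Phi$ and every $k\ge1$, a worst-horizon critical policy exists. Let $\pi$ be any such policy, and let $\pi^e$ be any policy.
\begin{enumerate}
\item[(a)] If $\|\hat V^e-V^e\|_\infty\le\epsilon$ and $\Phi=\hat V^e-\epsilon$, then
\begin{equation}
\label{eq:main}
V^\pi\;\le\;TV^e+\frac{2\gamma^k}{1-\gamma^k}\,\epsilon .
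\end{equation}
For $\pi^e=\pi^*$, this says that the loss of $\pi$ is at most $L_k$.
\item[(b)] For arbitrary $\Phi$, let $\epsilon_+=\max_s(\Phi(s)-V^e(s))_+$. For every state $s$ and every schedule $h$,
\begin{equation}
\label{eq:instance}
V^\pi(s)\le(TV^e)(s)+\E^\pi\Big[\sum_{i\ge1}\gamma^{t_i}(V^e-\Phi)(s_{t_i})+\gamma\epsilon_+\sum_{i\ge0}\gamma^{t_i}\;\Big|\;s_0=s\Big].
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. With $\pi^e=\pi^*$, part (a) is the conclusion of \citet{sun2018}, with the same constant and with no simultaneous minimizer. The theorem also covers three further situations.

\paragraph{Sub-optimal experts.} Suppose that the expert has loss $\Delta$ and the oracle is within $\epsilon$ of $V^e$. A bound through $\|\hat V^e-V^*\|_\infty$ multiplies $\Delta$ by a factor of order $H/k$ when $k\le H$. Since $TV^e\le V^*+\gamma\Delta$, \eqref{eq:main} bounds the loss by $\gamma\Delta+L_k$. Moreover, $\pi$ strictly outperforms the expert wherever $V^e-TV^e>L_k$.

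\paragraph{Oracles that are accurate only in places.} If $\Phi\le V^*$, then \eqref{eq:instance} with $\pi^e=\pi^*$ charges only the errors at the marked states, for the best schedule. The learner need not know that schedule. For example, suppose that the states fall into $k$ classes that are visited cyclically, and that $\Phi=V^*$ on one unknown class. Let $h(s)$ be the time until the next visit to that class. Then \eqref{eq:instance} shows that every worst-horizon critical policy is optimal, however far $\Phi$ lies below $V^*$ on the other classes.

\paragraph{Unknown accuracy.} Suppose $\|\hat V^e-V^*\|_\infty\le\epsilon$, and take $h\equiv k$ in (b). Lowering the oracle by any $\bar\epsilon\ge\epsilon$ gives loss at most $\gamma^k(\epsilon+\bar\epsilon)/(1-\gamma^k)$. Not lowering it gives $(\gamma+\gamma^k)\epsilon/(1-\gamma^k)$. The ratio of the latter to $L_k$ tends to $1$ as $k/H\to0$.

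\medskip
A simple delayed-cost example shows that no other way of scoring $k$-step rollouts can give a smaller constant at all of its critical points.

\begin{proposition}
\label{prop:tight}
For all $k$, $\gamma$ and $\epsilon$, there is an MDP with an oracle satisfying $\|\hat V^e-V^*\|_\infty\le\epsilon$ such that the costs and oracle values in a $k$-step rollout never depend on the actions taken, and some policy has loss $L_k$.
\end{proposition}

\section{A Model-Free Algorithm}
\label{sec:alg}

Theorem~\ref{thm:main} does not say that gradient steps converge. The score $\ell^\pi_s$ changes as the policy changes at other states, so the usual descent argument is unavailable. Algorithm~\ref{alg:whps} obtains the guarantee without requiring convergence. It takes larger steps in the rounds in which a state's worst return is large compared with its past values.

Assume that sampled costs lie in $[0,1]$ and that a rollout can be started from any state and action. Let $B=k+2\|\Phi\|_\infty$, which bounds the absolute value of every sampled sum in \eqref{eq:D} for $j\le k$. Given $\eta,\delta\in(0,1)$, set
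\begin{equation}
\label{eq:params}
\begin{gathered}
\alpha=\frac H\eta\ln\frac{28SH}{\delta},\qquad \sigma=3\alpha H,\qquad \kappa=\frac1{\sigma^2B^2A},\\
N=\Big\lceil\frac{2S(2\alpha B+1)}{\kappa}\Big\rceil,\qquad
m=\Big\lceil8\alpha^2H^2B^2\ln\frac{4SAkN}{\delta}\Big\rceil .
\end{gathered}
\end{equation}

\begin{algorithm}[t]
\caption{Worst-Horizon Policy Search}
\label{alg:whps}
\begin{algorithmic}[1]
\STATE \textbf{Input:} potential $\Phi$, horizon $k$, any policy $\pi_1$, parameters \eqref{eq:params}.
\STATE Set $R_0(s)=\ee^{-\alpha B}$ for all $s$.
\FOR{$n=1,\dots,N$}
\STATE From each $(s,a)$, draw $m$ independent $k$-step rollouts that continue with $\pi_n$. For $1\le j\le k$, let $\hat D_{n,j}(s,a)$ be their average of $\sum_{t<j}\gamma^tc'_t$.
\STATE For each $s$, choose $j_n(s)\in\arg\max_j\ip{\pi_n(s)}{\hat D_{n,j}(s,\cdot)}$.
\STATE Set $g_n(s)=\hat D_{n,j_n(s)}(s,\cdot)$ and $f_n(s)=\exp\big(\alpha\ip{\pi_n(s)}{g_n(s)}\big)$.
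\STATE Set $\omega_n=\kappa\min_s\big(R_{n-1}(s)/f_n(s)\big)$ and $R_n=R_{n-1}+\omega_nf_n$.
\STATE For each $s$, set $\pi_{n+1}(s)=\Proj_\Sigma\Big(\pi_n(s)-\sigma\,\dfrac{\omega_nf_n(s)}{R_n(s)}\,g_n(s)\Big)$.
\ENDFOR
\STATE \textbf{Return} $\pi_I$, where $I\in\{1,\dots,N\}$ is drawn once with $\Pr(I=n)\propto\omega_n$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:alg}
With probability at least $1-\delta$, the stationary policy returned by Algorithm~\ref{alg:whps} satisfies parts (a) and (b) of Theorem~\ref{thm:main} with $\eta$ added to the right-hand sides. This holds simultaneously for all $\pi^e$, $s$ and $h$. In particular, if $\|\hat V^e-V^*\|_\infty\le\epsilon$ and $\Phi=\hat V^e-\epsilon$, then its loss is at most $L_k+\eta$. The algorithm uses $SANm=\tilde O(S^2A^2B^5H^9/\eta^5)$ rollouts of length $k$.
\end{theorem}

Here $\tilde O$ hides logarithmic factors. The proof is in Appendix~\ref{app:alg}. We have not optimized the polynomial. With the same access, a method that bootstraps a learned value function can solve a tabular MDP outright. The point of the theorem is that $L_k$ is attainable under THOR's restriction: every update direction is an on-policy return of at most $k$ steps that ends in the fixed oracle. The numbers $R_n(s)$ only set step sizes and output weights.

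\subsection{Interpretation as a Stopping Game}

THOR credits each action with the next $k$ shaped costs. Algorithm~\ref{alg:whps} lets an adversary cut this sum short, separately at each state. The proofs compare the learner with the solution $\Gamma$ of
\begin{equation}
\label{eq:Gamma}
\Gamma=T(\Phi\vee\Gamma).
\end{equation}
The solution exists and is unique, because $V\mapsto T(\Phi\vee V)$ is a $\gamma$-contraction. Equation \eqref{eq:Gamma} is the Bellman equation of a game in which, after every step, an adversary may end the episode and charge $\Phi$. Although the learner never computes $\Gamma$, all $k$ returns of a worst-horizon critical policy lie below it. The shorter returns matter because the $j$-step return of an action is built from the $(j-1)$-step return at the next state. THOR optimizes only $j=k$, and so leaves that return poorly controlled.

\subsection{Connection to IL and RL}

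For $k=1$, condition \eqref{eq:crit} says that $\pi$ is greedy for the oracle, which is the target of \textsc{AggreVaTeD}. At the other extreme, suppose that costs lie in $[0,1]$ and there is no oracle. Then $\Phi=0$ is optimistic, and \eqref{eq:instance} bounds the loss by $\gamma^kH/(1-\gamma^k)$. In this case $Q_j^\pi$ is nondecreasing in $j$, so $k$ is always a worst horizon. The method then follows the ordinary truncated Monte Carlo gradient of RL.

\section{Numerical Comparison}

We report no simulations. Table~\ref{tab:numbers} evaluates the formulas above. The row for receding-horizon lookahead is the classical upper bound. The other rows are exact worst cases over critical policies.

\begin{table}[h]
\centering
\begin{tabular}{lrrr}
\hline
Method & $k=2$ & $k=10$ & $k=100$\\
\hline
One-step IL & 99 & 99 & 99\\
THOR gradient & 4925 & 946 & 57.7\\
Receding-horizon lookahead (planning) & 98.0 & 90.4 & 36.6\\
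Tapered window (Corollary~\ref{cor:window}) & 98.0 & 31.6 & 2.17\\
Worst horizon (Theorem~\ref{thm:main}) & 49.3 & 9.46 & 0.577\\
\hline
\end{tabular}
\caption{Worst-case loss of stationary policies for $\gamma=0.99$, in units of $2\epsilon$.}
\label{tab:numbers}
\end{table}

\section{Conclusion}

The bound $2\gamma^k\epsilon/(1-\gamma^k)$ does not require a policy that solves every $k$-step problem at once. It holds at every critical point of the worst-horizon gradient, and a model-free method attains it up to any tolerance with polynomially many rollouts. The fixed truncation in THOR misses it by a factor of exactly $1/(1-\gamma)$.

Our results are for tabular policies that are updated at every state. We do not treat function approximation or exploration, and we do not show that the last iterate of Algorithm~\ref{alg:whps} converges. These questions remain open.

\begin{thebibliography}{99}\small

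\bibitem[Bayraktar et~al.(2023)]{bayraktar2023}
E.~Bayraktar, Y.-J.~Huang, Z.~Wang and Z.~Zhou. Relaxed equilibria for time-inconsistent Markov decision processes. arXiv:2307.04227, 2023.

\bibitem[Cheng et~al.(2018)]{cheng2018}
C.-A.~Cheng, X.~Yan, N.~Wagener and B.~Boots. Fast policy learning through imitation and reinforcement. \emph{UAI}, 2018. arXiv:1805.10413.

\bibitem[Cheng et~al.(2021)]{cheng2021}
C.-A.~Cheng, A.~Kolobov and A.~Swaminathan. Heuristic-guided reinforcement learning. \emph{NeurIPS}, 2021. arXiv:2106.02757.

\bibitem[DeWeese and Qu(2026)]{deweese2026}
A.~DeWeese and G.~Qu. Revisiting policy gradients for restricted policy classes: Escaping myopic local optima with $k$-step policy gradients. arXiv:2605.10909, 2026.

\bibitem[Efroni et~al.(2018)]{efroni2018}
Y.~Efroni, G.~Dalal, B.~Scherrer and S.~Mannor. Beyond the one-step greedy approach in reinforcement learning. \emph{ICML}, 2018. arXiv:1802.03654.

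\bibitem[Garg and K\"onemann(2007)]{garg2007}
N.~Garg and J.~K\"onemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. \emph{SIAM Journal on Computing}, 37, 2007.

\bibitem[Hart et~al.(1968)]{hart1968}
P.~Hart, N.~Nilsson and B.~Raphael. A formal basis for the heuristic determination of minimum cost paths. \emph{IEEE Transactions on Systems Science and Cybernetics}, 4, 1968.

\bibitem[He et~al.(2017)]{he2017}
F.~S.~He, Y.~Liu, A.~Schwing and J.~Peng. Learning to play in a day: Faster deep reinforcement learning by optimality tightening. \emph{ICLR}, 2017.

\bibitem[Kakutani(1941)]{kakutani1941}
S.~Kakutani. A generalization of Brouwer's fixed point theorem. \emph{Duke Mathematical Journal}, 8, 1941.

\bibitem[Kleinberg and Oren(2014)]{kleinberg2014}
J.~Kleinberg and S.~Oren. Time-inconsistent planning: A computational problem in behavioral economics. \emph{EC}, 2014.

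\bibitem[Lattimore and Hutter(2011)]{lattimore2011}
T.~Lattimore and M.~Hutter. Time consistent discounting. \emph{ALT}, 2011. arXiv:1107.5528.

\bibitem[Lee and Ryu(2023)]{lee2023}
J.~Lee and E.~K.~Ryu. Accelerating value iteration with anchoring. \emph{NeurIPS}, 2023. arXiv:2305.16569.

\bibitem[Lee et~al.(2025)]{lee2025}
J.~Lee, M.~Bravo and R.~Cominetti. Near-optimal sample complexity for MDPs via anchoring. arXiv:2502.04477, 2025.

\bibitem[M\'er\H{o}(1984)]{mero1984}
L.~M\'er\H{o}. A heuristic search algorithm with modifiable estimate. \emph{Artificial Intelligence}, 23, 1984.

\bibitem[Ng(2003)]{ng2003}
A.~Y.~Ng. \emph{Shaping and Policy Search in Reinforcement Learning}. PhD thesis, UC Berkeley, 2003.

\bibitem[Ng et~al.(1999)]{ng1999}
A.~Y.~Ng, D.~Harada and S.~Russell. Policy invariance under reward transformations: Theory and application to reward shaping. \emph{ICML}, 1999.

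\bibitem[Ross and Bagnell(2014)]{ross2014}
S.~Ross and J.~A.~Bagnell. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.

\bibitem[Scherrer and Lesner(2012)]{scherrer2012}
B.~Scherrer and B.~Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. \emph{NIPS}, 2012.

\bibitem[Schulman et~al.(2016)]{schulman2016}
J.~Schulman, P.~Moritz, S.~Levine, M.~Jordan and P.~Abbeel. High-dimensional continuous control using generalized advantage estimation. \emph{ICLR}, 2016.

\bibitem[Singh and Yee(1994)]{singh1994}
S.~Singh and R.~Yee. An upper bound on the loss from approximate optimal-value functions. \emph{Machine Learning}, 16, 1994.

\bibitem[Strotz(1955)]{strotz1955}
R.~H.~Strotz. Myopia and inconsistency in dynamic utility maximization. \emph{Review of Economic Studies}, 23, 1955.

\bibitem[Sun et~al.(2017)]{sun2017}
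W.~Sun, A.~Venkatraman, G.~Gordon, B.~Boots and J.~A.~Bagnell. Deeply AggreVaTeD: Differentiable imitation learning for sequential prediction. \emph{ICML}, 2017.

\bibitem[Sun et~al.(2018)]{sun2018}
W.~Sun, J.~A.~Bagnell and B.~Boots. Truncated horizon policy search: Combining reinforcement learning \& imitation learning. \emph{ICLR}, 2018. arXiv:1805.11240.

\bibitem[Zinkevich(2003)]{zinkevich2003}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:window}}
\label{app:window}

\begin{proof}
Adding a constant to $\Phi$ adds a constant to $Q_p^\pi$, so it does not change \eqref{eq:pcrit}. After this shift and a rescaling of the costs and the oracle, we may assume that $2\epsilon=1$ and that $\phi:=\Phi-V^*$ takes values in $[0,1]$. Put
\[
b=\sum_{t\ge0}\gamma^{t+1}(p_{t+1}-\lambda p_t)_+,\qquad u=\frac b{1-\gamma\lambda}.
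\]
We must show that the supremum is $u/(1-\bar\gamma)$.

For a policy $\pi$, let $Z=\gamma P^\pi$ and $d=T^\pi V^*-V^*\ge0$. By induction,
$V_j^\pi-V^*=\sum_{t<j}Z^td+Z^j\phi$. Hence
\begin{align*}
U&:=\sum_jp_j(V^\pi_j-V^*)=\sum_{t\ge0}Z^t(w_td+p_t\phi),\\
\tilde U&:=\sum_jp_j(V^\pi_{j-1}-V^*)=\sum_{t\ge0}Z^t(w_{t+1}d+p_{t+1}\phi).
\end{align*}
By the definition of $Q_p^\pi$,
\begin{equation}
\label{eq:Qp}
Q_p^\pi(s,a)=c(s,a)+\gamma P_{sa}(V^*+\tilde U),\qquad
\ip{\pi(s)}{Q_p^\pi(s,\cdot)}=V^*(s)+U(s).
\end{equation}
Regularity, $d\ge0$ and $0\le\phi\le1$ give
\begin{equation}
\label{eq:shift}
\gamma\tilde U-\gamma\lambda U
=\gamma\sum_{t\ge0}Z^t\big[(w_{t+1}-\lambda w_t)d+(p_{t+1}-\lambda p_t)\phi\big]\le b .
\end{equation}

\emph{Upper bound.} Let $\pi$ be $p$-critical. Compare $\pi(s)$ with $\pi^*(s)$ in \eqref{eq:pcrit}. By \eqref{eq:Qp} and \eqref{eq:shift},
\[
U\le\gamma P^{\pi^*}\tilde U\le\gamma\lambda\max_sU(s)+b .
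\]
So $U\le u$. Let $L$ be the loss of $\pi$. By \eqref{eq:unroll} and $\Phi\ge V^*$, we have
$V^\pi-V^*\le V_j^\pi-V^*+\gamma^jL$. Averaging with weights $p_j$ gives $L\le u+\bar\gamma L$, as required.

\emph{Lower bound.} For $0\le t\le k$, let $\phi_t=1$ if $p_{t+1}>\lambda p_t$, and $\phi_t=0$ otherwise. Note that $\phi_k=0$. Put $u_0=\sum_{j=1}^kp_j\gamma^j\phi_j$. Dropping the positive parts in $b$ gives $b\ge(1-\gamma\lambda)\bar\gamma$. Therefore
\[
u\ge\bar\gamma\ge u_0+p_k\gamma^k>u_0 .
\]
Fix $\theta\in(\gamma\lambda,1)$ and let $u_i=u-\theta^i(u-u_0)$. This sequence increases to $u$, and
\begin{equation}
\label{eq:strict}
\gamma\lambda u_i+b=u-\gamma\lambda(u-u_i)>u_{i+1}>u_i .
\end{equation}
Fix $n\ge1$ and let $q=u_n/\sum_tw_t\gamma^t$. We build a deterministic MDP with three groups of states. Where only one action is described, the second action is a copy of it.
\begin{itemize}
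\item States $z_1,\dots,z_k$ have $\Phi(z_t)=\phi_t$. Each $z_t$ with $t<k$ leads to $z_{t+1}$, and $z_k$ is absorbing. These moves cost zero.
\item States $x_0,\dots,x_n$ have $\Phi(x_i)=\phi_0$. At $x_i$, the action \emph{pay} costs $u_i-u_0$ and leads to $z_1$. For $i\ge1$, the action \emph{defer} costs zero and leads to $x_{i-1}$.
\item States $y_1,\dots,y_n$ have $\Phi(y_i)=0$. At $y_i$, the action \emph{drift} costs $q$ and leads to $y_{i-1}$, where $y_0:=z_k$. The action \emph{exit} costs zero and leads to $x_n$.
\end{itemize}
Costs are nonnegative and every state has a free action. Hence $V^*=0$ and $\phi=\Phi\in\{0,1\}$.

For every policy, $Q_p^\pi(x_i,\text{pay})=(u_i-u_0)+u_0=u_i$. Suppose that $\pi$ pays at $x_i$, so that $U(x_i)=u_i$. Along the trajectory from $x_i$, the function $d$ vanishes after time $0$, and its coefficient in \eqref{eq:shift} at time $0$ is $w_1-\lambda w_0=0$. The function $\phi$ equals $\phi_t$ at each time $t\le k$ and is zero afterwards. So \eqref{eq:shift} is an equality at $x_i$. By \eqref{eq:Qp}, any free action leading to $x_i$ then has $Q_p^\pi$-value $\gamma\lambda u_i+b$.

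Every policy pays at $x_0$. By \eqref{eq:strict} and induction, a $p$-critical policy pays at every $x_i$. Exiting then has value $\gamma\lambda u_n+b>u_n$. If $\pi$ drifts at $y_1,\dots,y_{i-1}$, then
\[
Q_p^\pi(y_i,\text{drift})=q\sum_{t<i}w_t\gamma^t\le u_n .
\]
By induction, a $p$-critical policy drifts at every $y_i$. The same inequalities show that the policy that always pays and drifts is $p$-critical. Its cost from $y_n$ is
\[
q\,\frac{1-\gamma^n}{1-\gamma}=\frac{(1-\gamma^n)\,u_n}{1-\bar\gamma},
\]
which tends to $u/(1-\bar\gamma)$ as $n\to\infty$.
\end{proof}

\section{Proof of Corollary~\ref{cor:window}}
\label{app:cor}

\begin{proof}
\emph{(a) and (b).} Truncated GAE has $p_j=(1-\lambda)\lambda^{j-1}$ for $1\le j<k$, and $p_k=\lambda^{k-1}$. Thus $p_j-\lambda p_{j-1}$ equals $1-\lambda$ for $j=1$, equals $\lambda^k$ for $j=k$, and vanishes in between. Also
$(1-\gamma\lambda)(1-\bar\gamma)=(1-\gamma)(1-(\gamma\lambda)^k)$.
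This gives the formula in (b), and $\lambda=1$ gives (a).

If $k\le H$, then $(1-\gamma^k)/(1-\gamma)\ge k\gamma^{k-1}\ge k(1-1/k)^{k-1}\ge k/\ee$. Hence
\[
L(p)/L_k\ge k(1-\lambda+\lambda^k)/\ee .
\]
If $\lambda\ge k^{-1/(2k)}$, then $k\lambda^k\ge\sqrt k\ge\frac14\ln k$. Otherwise
$k(1-\lambda)\ge k(1-\ee^{-\ln(k)/(2k)})\ge\frac14\ln k$, because $1-\ee^{-y}\ge y/2$ on $[0,1]$.

\emph{(c).} By concavity, $1-\gamma^j\ge(j/k)(1-\gamma^k)$ for $j\le k$. The window has mean at least $k/2$, so $1-\bar\gamma\ge(1-\gamma^k)/2$. It remains to check regularity and to show $u\le\ee\gamma^k$, with $u$ and $b$ as in Appendix~\ref{app:window}. Write $y=1-\gamma$.

Suppose $r<k$. Then $\lambda=1$, so the window is regular, and $b=\gamma^{k-r+1}/r$. We have $1/(r+1)<y\le1/r$, and $y(1-y)^{r-1}$ increases on $[0,1/r]$. Therefore
\[
u/\gamma^k=\frac1{ry(1-y)^{r-1}}\le(1+1/r)^r\le\ee .
\]

Suppose $r=k$. Then $y\le1/k$ and $w_t=(1-t/k)_+$, which is regular with $\lambda=1-1/k$. Here
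\[
b=\frac\gamma k+\frac1{k^2}\sum_{j=2}^k\gamma^j\le\frac{\gamma(2-1/k)}k,\qquad
1-\gamma\lambda=\frac{1+(k-1)y}k .
\]
The function $(1-y)^{k-1}(1+(k-1)y)$ is nonincreasing on $[0,1]$. Evaluating it at $y=1/k$ gives
\[
u/\gamma^k\le\frac{2-1/k}{(1-y)^{k-1}(1+(k-1)y)}\le(1-1/k)^{-(k-1)}\le\ee .
\]

\emph{(d).} Part (a) covers $p_k=1$. Every other window of length at most $k$ has $\bar\gamma>\gamma^k$. Normalize as in Appendix~\ref{app:window}. Take a state with $\Phi=0$ and two actions. One stays there at cost $\bar\gamma/\sum_tw_t\gamma^t$. The other moves for free to a zero-cost absorbing state with $\Phi=1$. Under the policy that stays, both actions have $Q_p^\pi$-value $\bar\gamma$. That policy is therefore $p$-critical, and its loss is $\bar\gamma/(1-\bar\gamma)>\gamma^k/(1-\gamma^k)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:tight}}
\label{app:main}

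Let $M^\pi=\max_{1\le j\le k}V_j^\pi$, so that $M^\pi(s)=\ell_s^\pi(\pi(s))$. Let $\Gamma$ solve \eqref{eq:Gamma}. Fix a policy $\mu$ that is greedy for $\Phi\vee\Gamma$, so that $\Gamma=T^\mu(\Phi\vee\Gamma)$.

\begin{lemma}
\label{lem:compare}
For every policy $\pi$ and every state $s$,
\[
\ell_s^\pi(\mu(s))-\Gamma(s)\le\gamma\big(P^\mu(M^\pi-\Gamma)_+\big)(s).
\]
\end{lemma}

\begin{proof}
For $1\le j\le k$ we have $\ip{\mu(s)}{Q_j^\pi(s,\cdot)}=(T^\mu V_{j-1}^\pi)(s)$. Since $V_0^\pi=\Phi$,
\[
V_{j-1}^\pi\le\Phi\vee M^\pi\le(\Phi\vee\Gamma)+(M^\pi-\Gamma)_+ .
\]
Apply $T^\mu$ and take the maximum over $j$.
\end{proof}

\begin{lemma}
\label{lem:certificate}
Suppose $M^\pi\le\Gamma+\rho$ for a constant $\rho\ge0$. Then parts (a) and (b) of Theorem~\ref{thm:main} hold for $\pi$ and all $\pi^e$, $s$ and $h$, with $\rho H$ added to the right-hand sides.
\end{lemma}

\begin{proof}
Let $W=TV^e+\gamma\epsilon_+$. Since $TV^e\le V^e$, we have $\Phi\vee W\le V^e+\epsilon_+$, and so $T(\Phi\vee W)\le W$. The map $V\mapsto T(\Phi\vee V)$ is a monotone contraction. Its iterates from $W$ therefore decrease to $\Gamma$, and $\Gamma\le W$. Consequently
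\[
V_j^\pi\le TV^e+\gamma\epsilon_++\rho\qquad(1\le j\le k).
\]
Put $F=V^\pi-V^e$. Apply \eqref{eq:unroll} at $s$ with $j=h(s)$:
\[
F(s)\le(TV^e-V^e)(s)+\gamma\epsilon_++\rho
+\E^\pi\big[\gamma^{t_1}(V^e-\Phi+F)(s_{t_1})\mid s_0=s\big].
\]
The times $t_i$ are bounded stopping times, so the Markov property lets us apply the same inequality to $F(s_{t_1})$, then to $F(s_{t_2})$, and so on. In every application after the first, drop the nonpositive term $TV^e-V^e$. Since $t_i\ge i$, the remainder after $i$ applications is at most $\gamma^i\|F\|_\infty$, and $\sum_{i\ge0}\gamma^{t_i}\le H$. Letting $i\to\infty$ and adding $V^e(s)$ to both sides gives \eqref{eq:instance} with the extra term $\rho H$.

Under the hypothesis of (a), we have $\epsilon_+=0$ and $V^e-\Phi\le2\epsilon$. Take $h\equiv k$. The expectation in \eqref{eq:instance} is then at most $2\epsilon\sum_{i\ge1}\gamma^{ik}=L_k$.
\end{proof}

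\begin{proof}[Proof of Theorem~\ref{thm:main}]
The theorem of \citet{kakutani1941} states that a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if it has a closed graph and nonempty convex values. The function $\ell_s^\pi(x)$ is continuous in $(\pi,x)$ and convex in $x$. So the correspondence
$\pi\mapsto\prod_s\arg\min_{x\in\Sigma}\ell_s^\pi(x)$ on $\Sigma^{\cS}$
has these properties. Its fixed points are the worst-horizon critical policies, which therefore exist.

Let $\pi$ be one of them. Then $M^\pi(s)\le\ell_s^\pi(\mu(s))$ for all $s$. Lemma~\ref{lem:compare} gives
\[
\|(M^\pi-\Gamma)_+\|_\infty\le\gamma\,\|(M^\pi-\Gamma)_+\|_\infty .
\]
Hence $M^\pi\le\Gamma$, and Lemma~\ref{lem:certificate} applies with $\rho=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
The states are $(i,t)$ with $i\in\{0,1\}$ and $1\le t\le k$. For $t<k$, both actions lead from $(i,t)$ to $(i,t+1)$ at zero cost. At $(i,k)$, action $a\in\{0,1\}$ costs $2\epsilon i$ and leads to $(a,1)$. Then $V^*(i,t)=2\epsilon i\gamma^{k-t}\in[0,2\epsilon]$, so the constant oracle $\hat V^e\equiv\epsilon$ has error at most $\epsilon$.

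An action first affects a cost $k$ steps later, which is outside any $k$-step rollout containing that action. The policy that always chooses $1$ pays $2\epsilon$ at times $k,2k,\dots$ from $(0,k)$. Its excess cost is $L_k$ from each state $(i,k)$ and $\gamma^{k-t}L_k$ from $(i,t)$. So its loss is $L_k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}
\label{app:alg}

We show that $M^{\pi_I}\le\Gamma+\eta/H$ with probability at least $1-\delta$. Lemma~\ref{lem:certificate} then gives the guarantees, and the number of rollouts follows from \eqref{eq:params}. The exponential in the algorithm is what makes this possible without knowing $\Gamma$: subtracting the unknown $\Gamma(s)$ from all returns at $s$ only multiplies all $f_n(s)$ by a common factor.

\begin{proof}
Let $\xi=1/(2\alpha H)$ and $\Omega=\sum_{n=1}^N\omega_n$. Given the past, $\hat D_{n,j}(s,a)$ is an average of $m$ independent variables in $[-B,B]$ with mean $D_j^{\pi_n}(s,a)$. By Hoeffding's inequality, its error exceeds $\xi$ with probability at most
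$2\exp(-m\xi^2/(2B^2))\le\delta/(2SAkN)$.
So with probability at least $1-\delta/2$, all estimates have error at most $\xi$. Fix a run on which this holds.

\emph{Step 1: the total weight is at least one.}
In every round, $R_n(s)=(1+\kappa)R_{n-1}(s)$ at a state that attains the minimum defining $\omega_n$. Some state $s$ does so in at least $N/S$ rounds. Since $\kappa\le1$, we have $1+\kappa\ge\ee^{\kappa/2}$, and so
\[
R_N(s)\ge\ee^{-\alpha B+\kappa N/(2S)}\ge\ee^{\alpha B+1}.
\]
On the other hand, $f_n\le\ee^{\alpha B}$ gives $R_N(s)\le(1+\Omega)\ee^{\alpha B}$. Hence $\Omega\ge\ee-1\ge1$.

\emph{Step 2: regret at one state.}
Fix any state and omit it from the notation. Put $z_n=\omega_nf_n$ and $d_n=\|\pi_n-\mu\|_2^2\le2$. We have $z_n\le\kappa R_n$ and $\|g_n\|_2^2\le B^2A$. Projection is nonexpansive, so
\[
d_{n+1}\le d_n-\frac{2\sigma z_n}{R_n}\ip{\pi_n-\mu}{g_n}+\frac{\sigma^2z_n^2}{R_n^2}B^2A .
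\]
Using $\kappa B^2A=\sigma^{-2}$, we obtain
\[
z_n\ip{\pi_n-\mu}{g_n}\le\frac{R_n}{2\sigma}(d_n-d_{n+1})+\frac{z_n}{2\sigma}.
\]
Because $R_n$ is nondecreasing, summation by parts gives $\sum_nR_n(d_n-d_{n+1})\le2R_N$. Also $\sum_nz_n=R_N-R_0$. Therefore
\[
\alpha\sum_nz_n\ip{\pi_n-\mu}{g_n}\le\frac{3\alpha}{2\sigma}R_N=\frac{1-\gamma}2R_N .
\]
Convexity of the exponential gives
$f_n\le\ee^{\alpha\ip{\mu}{g_n}}+\alpha f_n\ip{\pi_n-\mu}{g_n}$.
Multiply by $\omega_n$ and sum over $n$. For every state $s$, this yields
\begin{equation}
\label{eq:regret}
\frac{1+\gamma}2R_N(s)\le R_0(s)+\sum_n\omega_n\,\ee^{\alpha\ip{\mu(s)}{g_n(s)}} .
\end{equation}

\emph{Step 3: passing to the next state.}
Define
\[
X_n(s)=\Phi(s)+\ip{\pi_n(s)}{g_n(s)}-\Gamma(s).
\]
By the choice of $j_n(s)$ and the accuracy of the estimates,
\begin{equation}
\label{eq:MX}
M^{\pi_n}-\Gamma\le X_n+\xi .
\end{equation}
Accuracy also gives $\Phi(s)+\ip{\mu(s)}{g_n(s)}\le\ell_s^{\pi_n}(\mu(s))+\xi$. By Lemma~\ref{lem:compare} and \eqref{eq:MX},
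\[
\Phi(s)+\ip{\mu(s)}{g_n(s)}-\Gamma(s)\le2\xi+\gamma\big(P^\mu(X_n)_+\big)(s).
\]
Since $2\alpha\xi=1-\gamma$, the right-hand side multiplied by $\alpha$ is a convex combination of $1$ and the numbers $\alpha X_n(s')_+$. Jensen's inequality and $\ee^{y_+}\le1+\ee^y$ now give
\begin{equation}
\label{eq:jensen}
\begin{aligned}
\ee^{\alpha(\Phi(s)-\Gamma(s))}\,\ee^{\alpha\ip{\mu(s)}{g_n(s)}}
&\le(1-\gamma)\ee+\gamma+\gamma\big(P^\mu\ee^{\alpha X_n}\big)(s)\\
&\le3+\gamma\big(P^\mu\ee^{\alpha X_n}\big)(s).
\end{aligned}
\end{equation}

\emph{Step 4: contraction.}
Let
\[
Y=\ee^{\alpha(\Phi-\Gamma)}R_N=\ee^{\alpha(\Phi-\Gamma-B)}+\sum_n\omega_n\ee^{\alpha X_n}.
\]
Costs are nonnegative, so $\Gamma\ge T\Phi\ge-\|\Phi\|_\infty\ge\Phi-B$. The first term of $Y$ therefore lies in $(0,1]$. Multiply \eqref{eq:regret} by $\ee^{\alpha(\Phi(s)-\Gamma(s))}$ and apply \eqref{eq:jensen}. The weights $\omega_n$ are the same at all states, and $\mu$ is the same in all rounds, so
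\[
\frac{1+\gamma}2\,Y\le1+3\Omega+\gamma P^\mu Y .
\]
Take the maximum over states and use $\Omega\ge1$. This gives $\max_sY(s)\le2H(1+3\Omega)\le8H\Omega$. Hence, over the draw of $I$,
\[
\E\sum_s\ee^{\alpha X_I(s)}\le\frac1\Omega\sum_sY(s)\le8SH .
\]
By Markov's inequality, $\max_sX_I(s)\le\alpha^{-1}\ln(16SH/\delta)$ with probability at least $1-\delta/2$. On this event, \eqref{eq:MX}, $\xi\le1/(2\alpha)$ and $16\sqrt{\ee}<28$ give
\[
M^{\pi_I}-\Gamma\le\frac1\alpha\ln\frac{28SH}\delta=\frac\eta H .
\]
The two failure probabilities sum to at most $\delta$.
\end{proof}

\end{document}
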